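\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\ensuremath{\mathcal{T}}}
\newcommand{\ResT}{\ensuremath{\mathrm{Res}(\mathcal{T})}}
\newcommand{\step}[1]{\Rightarrow^{\text{#1}}}
\DeclareMathOperator{\atom}{atom}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\clauses}{clauses}
\DeclareMathOperator{\mgu}{mgu}
\DeclareMathOperator{\gnd}{gnd}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\up}{up}

\title{Simulating First-Order Resolution Modulo Theories by Non-Redundant Clause Learning with Fresh Constants and Restarts}
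\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The calculus ICLF of Briefs and Weidenbach searches on ground instances, as SMT solvers do, but learns non-ground clauses. Its non-redundancy guarantee ignores the background theory. Its simulation of resolution deletes all instances before each inference, postpones propagations, and may learn clauses that are redundant for the clause set. We strengthen both results with one strategy. It deletes nothing, propagates exhaustively over the atoms introduced so far, and learns only clauses that are non-redundant \emph{modulo the theory} for the entire clause set. Suppose that the input has a refutation by first-order resolution with theory lemmas that has $t$ resolution steps and $n$ distinct atoms. Then a suitable choice of atoms and decisions refutes the input within $O(tn)$ conflicts. This holds for every propagation order and every asserting conflict analysis that resolves away the last trail literal. The strategy needs an unbounded supply of free constants and restarts after every conflict. A ground theory solver suffices if these constants are replaced by variables in its explanations. For refutations of bounded width over a given set of atoms, polynomially many conflicts suffice without knowledge of the refutation.
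\end{abstract}

\section{Introduction}\label{sec:intro}

The strength of ground clause learning is well understood. Pipatsrisawat and Darwiche~\cite{PD11} and Atserias, Fichte and Thurley~\cite{AFT11} showed that CDCL with suitable decisions and restarts polynomially simulates resolution. Their results apply to solvers that propagate exhaustively, keep all clauses, and use an arbitrary asserting learning scheme. Robere, Kolokolova and Ganesh~\cite{RKG18} extended the simulation to CDCL(T)~\cite{NOT06} on ground inputs. With quantifiers, the natural benchmark is first-order resolution, whose refutations can be exponentially shorter than ground ones~\cite{NV08}.

Briefs and Weidenbach~\cite{BW26} recently introduced ICLF, a calculus that combines quantifier instantiation and CDCL(T)-style search with conflict analysis on non-ground clauses. Two of their results concern what ICLF learns. First, under a \emph{first-order aware} strategy, no learned clause is redundant for the current clause set. Redundancy here refers to entailment without the theory, so a learned clause may still follow from smaller clauses in the theory, or even be valid in it. Second, ICLF can reproduce a resolution inference. The construction empties the set of instances, grounds the two premises with fresh constants, and withholds propagations until the resolvent is false. It is cheap, but it guarantees non-redundancy only for the two instances that remain.

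We show that a stronger non-redundancy guarantee and the full power of resolution can be had together, under the same conditions on the solver as in the propositional results. Our main theorem [Theorem~\ref{thm:main}] concerns a strategy for ICLF with the following properties.
\begin{enumerate}
\item Every learned clause is non-redundant modulo the theory for the whole current clause set.
\item No clause, instance or atom is deleted. Before each decision, propagation is exhaustive for the theory and for all instances over the atoms introduced so far.
\item Let the input have a refutation by first-order resolution with arbitrary theory lemmas. Let $t$ be its number of resolution steps and $n$ its number of distinct atoms, including those of the unified premises. Then a schedule of atoms and decisions, fixed in advance, leads to the empty clause within $6t(n+1)+1$ conflicts.
\item The bound holds for every order of propagations, every choice of reasons and conflict clauses, and every asserting conflict analysis that resolves away the last trail literal. This includes 1UIP learning with at least one resolution step.
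\end{enumerate}
The strategy restarts after every conflict and uses an unbounded supply of free constants, which we call \emph{parameters}. Theory explanations must not mention parameters. This can always be arranged by replacing the parameters of a ground explanation with variables. Briefs and Weidenbach name non-ground explanations as a central challenge for implementing ICLF; as far as proof length up to a polynomial is concerned, this simple replacement is enough. We measure runs by conflicts and rule applications. As for any first-order aware strategy, finding a false or propagating instance is NP-complete in general~\cite{TWL26}.

To see why the propositional argument does not lift directly, consider the clauses $\neg P(x)\lor Q(x)$ and $\neg Q(x)\lor R(x)$. Once the atoms $P(c)$, $Q(c)$ and $R(c)$ are present, exhaustive propagation prevents every conflict among them, so $\neg P(x)\lor R(x)$ is not learned. In propositional logic this does no harm, because two propagations replace the resolvent. In first-order logic, each instance of the resolvent needs its own instance of $Q(x)$, and this cost can double repeatedly along a proof [Proposition~\ref{prop:early}]. We therefore decide $P(c)$ and $\neg R(c)$ first and introduce $Q(c)$ afterwards.

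In a larger clause set, this creates two difficulties. The solver may learn a clause that still contains the atom we want to eliminate. We show that this happens at most once per inference [Lemma~\ref{lem:cut}]. Moreover, $Q(c)$ is never deleted, so the next attempt needs a new parameter. The propositional proofs bound the number of attempts by the number of atoms, but now every attempt adds atoms. We show that the atoms left behind by earlier attempts are interchangeable, so progress can be measured on just two copies of the atoms of the refutation [Lemma~\ref{lem:progress}].

Section~\ref{sec:prelim} recalls ICLF and states our assumptions. Section~\ref{sec:strategy} defines the strategy and proves non-redundancy modulo the theory [Theorem~\ref{thm:nonred}]. Section~\ref{sec:simulation} proves the simulation, its converse [Corollary~\ref{cor:equiv}], and a version for bounded width that needs to know only the width and the atoms [Corollary~\ref{cor:width}]. The appendix gives exponential lower bounds for two simpler strategies.

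\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{BW26} for many-sorted first-order logic over a signature $\Sigma$. Equality, where needed, is supplied by the theory. Clauses are finite sets of literals, and $\bot$ is the empty clause. We write $\comp(L)$ for the complement of $L$ and $\comp(C)=\{\comp(L)\mid L\in C\}$. A literal or clause is \emph{over} a set of atoms if all its atoms lie in this set. The set of ground instances of $N$ is $\gnd(N)$. A \emph{closure} $C\cdot\sigma$ pairs a clause with a grounding substitution. A \emph{theory} \T{} is a non-empty class of $\Sigma$-algebras, and $\models_\T$ is entailment restricted to this class. A \emph{theory lemma} is a clause $C$ with $\models_\T C$. The \emph{free theory} consists of all $\Sigma$-algebras.

Throughout, we make the following assumptions. For every sort, $\Sigma$ contains infinitely many constants called \emph{parameters}, and \T{} is closed under changing their values. The \T-satisfiability of finite conjunctions of ground literals is decidable. Ground terms may contain parameters, also in the definitions of $\gnd$ and of redundancy. The input $N'$ is a finite, parameter-free clause set that does not contain $\bot$.

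A \emph{replacement} $\rho$ maps parameters to ground terms of the same sort and is applied simultaneously, like a substitution. The \emph{abstraction} of a ground clause $E$ is the closure $C\cdot\sigma$ with $C\sigma=E$ obtained by turning the distinct parameters of $E$ into distinct variables. The next lemma is the usual theorem on constants.

\begin{lemma}[Parameters]\label{lem:param}
Let $E$ be a ground clause with abstraction $C\cdot\sigma$, and let $\rho$ be a replacement. If $E$ is a theory lemma, then so are $C$ and $E\rho$. If $N$ is parameter-free and $E\in\gnd(N)$, then $E\rho\in\gnd(N)$.
\end{lemma}
\begin{proof}
Take $\mathcal{A}\in\T$ and an assignment to the variables of $C$. Give each parameter of $E$ the value of the variable that replaced it. The resulting algebra is in \T{} and satisfies $E$, so $\mathcal{A}$ satisfies $C$ under the assignment. Thus $C$ and its instance $E\rho$ are theory lemmas. If $E=D\tau$ with $D$ parameter-free, then $E\rho$ is the instance of $D$ under $x\mapsto(x\tau)\rho$.
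\end{proof}

We now recall ICLF~\cite{BW26}. A state $(\Theta;\Gamma;N;G;k;D\cdot\tau)$ consists of a set $\Theta$ of ground atoms, a \emph{trail} $\Gamma$ of annotated ground literals, a clause set $N$, a set $G$ of closures, the number $k$ of decisions in $\Gamma$, and a conflict closure, which is $\top$ if there is no conflict. We put $\clauses(G)=\{C\sigma\mid C\cdot\sigma\in G\}$. Runs start in $(\emptyset;\eps;N';\emptyset;0;\top)$. We often identify a trail with its set of literals. A literal $L$ is \emph{true} in $\Gamma$ if $L\in\Gamma$, \emph{false} if $\comp(L)\in\Gamma$, and \emph{undefined} otherwise. A ground clause is \emph{false} if all its literals are false. It is \emph{unit} if one literal is undefined and the others are false.

The following rules apply when there is no conflict.
\begin{description}[itemsep=1pt]
\item[\T-Atom] adds a new ground atom to $\Theta$.
\item[Instantiate] adds a closure $C\cdot\sigma$ with $C\in N$ and $C\sigma\notin\clauses(G)$ to $G$, and its ground atoms to $\Theta$. If $C\sigma$ is false, it requires $\Gamma=\Gamma_1K$, where $K$ is not a decision and $C\sigma$ is not false in $\Gamma_1$.
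\item[Decide] appends an undefined literal over $\Theta$ as a decision.
\item[Propagate] appends the undefined literal of a unit clause $C\sigma$ with $C\cdot\sigma\in G$, and records $C\cdot\sigma$ as its \emph{reason}.
\item[\T-Propagate] appends an undefined literal $L$ over $\Theta$ with $\Gamma\models_\T L$.
\item[Conflict] takes as conflict closure some $D\cdot\tau\in G$ with $D\tau$ false.
\item[\T-Conflict] takes as conflict closure some $D\cdot\tau$ with $\models_\T D$ and $D\tau$ false.
\item[Restart] replaces the trail by a prefix.
\end{description}
Conflicts are analyzed with four further rules.
\begin{description}[itemsep=1pt]
\item[Explain] gives a theory propagation $L$ a reason $C\cdot\sigma$, where $\models_\T C$, $C\sigma=E\lor L$, and $E$ is false in the prefix before $L$.
\item[Resolve] applies to a conflict closure $(D\lor L')\cdot\tau$ if $L=\comp(L'\tau)$ has a reason $(C\lor L_1\lor\dots\lor L_j)\cdot\sigma$. Here the closures are renamed apart, and the $L_i$ are all literals of the reason with $L_i\sigma=L$. The new conflict closure is $(C\lor D)\mu\cdot\sigma\tau$ for $\mu=\mgu(\comp(L'),L_1,\dots,L_j)$.
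\item[Factorize] applies to the conflict clause the most general unifier of two of its literals that agree under $\tau$.
\item[BacktrackFOL] \emph{learns} the conflict closure: it adds $D$ to $N$ and $D\cdot\tau$ to $G$, and ends the conflict. It removes a suffix of the trail that contains a decision, such that no instance of $D$ is false in what remains.
\end{description}
Our strategy does not use the other rules of ICLF. BacktrackClassic and BacktrackCB also learn a non-empty conflict clause but leave a different trail. \T-Learn adds a theory lemma to $N$, and three deletion rules remove clauses, instances and atoms.

We use the following invariants from~\cite{BW26}. No atom occurs twice on the trail. The trail and $\clauses(G)$ are over $\Theta$, and $C\in N$ for all $C\cdot\sigma\in G$. Every reason belongs to $G$ or comes from a theory lemma, and its ground clause is unit in the prefix before its literal. The ground conflict clause $D\tau$ is false in $\Gamma$. If a run derives the conflict closure $\bot$, then $N'$ is \T-unsatisfiable.

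\begin{definition}[\cite{BW26}]\label{def:foaware}
A strategy is \emph{first-order aware} if it meets the following conditions.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=1pt]
\item Conflict has priority over Decide, Propagate, \T-Propagate and \T-Conflict, and is never applicable directly after Decide.
\item After Conflict, no clause is learned while the ground conflict clause contains the complement of the rightmost trail literal.
\item Instantiating a false instance has priority over \T-Conflict.
\item No clause of $\gnd(N)$ is ever false in a proper prefix of the trail, or in a trail that ends with a decision.
\end{enumerate}
\end{definition}

A trail $\Gamma=L_1\dots L_j$ induces a well-founded total ordering $\prec_\Gamma$ on ground literals. It begins with $L_1,\comp(L_1),\dots,L_j,\comp(L_j)$ and continues arbitrarily with the undefined literals. Ground clauses are compared by its multiset extension.

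\begin{definition}[Redundancy Modulo \T]\label{def:red}
A clause $D$ is \emph{\T-redundant} for $N$ and $\prec$ if every $E\in\gnd(\{D\})$ satisfies $\{F\in\gnd(N)\mid F\preceq E\}\models_\T E$. It is \emph{redundant} if this holds with $\models$ in place of $\models_\T$.
\end{definition}

Redundant clauses, in particular subsumed ones, are \T-redundant, and so are all theory lemmas. Briefs and Weidenbach prove that a first-order aware strategy never learns a clause that is redundant for $N$ and $\prec_\Gamma$.

\begin{definition}[Resolution Modulo \T]\label{def:res}
A \emph{\ResT{} refutation} of $N'$ is a sequence of parameter-free clauses ending in $\bot$, in which every clause $C$ is
\begin{enumerate}[itemsep=1pt]
\item an \emph{axiom}: $C\in N'$ or $\models_\T C$; or
\item an \emph{instance}: $C_1\theta\subseteq C$ for an earlier clause $C_1$ and a substitution $\theta$; or
\item a \emph{cut} on an atom $A$: there are earlier clauses $C_1\ni A$ and $C_2\ni\neg A$ with $(C_1\setminus\{A\})\cup(C_2\setminus\{\neg A\})\subseteq C$.
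\end{enumerate}
Its \emph{width} is the largest number of literals in one of its clauses.
\end{definition}

A first-order resolution inference amounts to two instances and a cut, and factoring is an instance. Theory lemmas may be non-ground and may contain new atoms. Thus \ResT{} is the first-order version of the system called $\mathrm{Res}^*(T)$ in~\cite{RKG18}.

\section{The Strategy}\label{sec:strategy}

We first give conditions for non-redundancy modulo \T. They treat theory lemmas in the way that Definition~\ref{def:foaware} treats instances.

\begin{definition}\label{def:taware}
A strategy is \emph{theory aware} if it is first-order aware and meets the following conditions.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=1pt]
\item Every proper prefix of the trail is \T-satisfiable, and so is every trail that ends with a decision.
\item Condition (F2) also holds after \T-Conflict.
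\end{enumerate}
\end{definition}

The proof of the next theorem adapts the model argument used for CDCL, SCL and ICLF~\cite{Wei15,FW19,BW26}.

\begin{theorem}[Non-Redundant Learning Modulo \T]\label{thm:nonred}
If a theory aware strategy learns $D\cdot\tau$ in a state with trail $\Gamma$ and clause set $N$, then $D$ is not \T-redundant for $N$ and $\prec_\Gamma$.
\end{theorem}
\begin{proof}
The clause $D\tau$ is non-empty and false, so $\Gamma=\Gamma_1K$ for some $K$. By (F2) and (T2), $D\tau$ is false in $\Gamma_1$. By (T1), some $\mathcal{A}\in\T$ satisfies $\Gamma_1$, and hence falsifies $D\tau$. Let $F\in\gnd(N)$ with $F\preceq_\Gamma D\tau$. No literal of $F$ exceeds the largest literal of $D\tau$, so all literals of $F$ are defined in $\Gamma_1$. By (F4), one of them is true in $\Gamma_1$. Thus $\mathcal{A}$ satisfies every such $F$.
\end{proof}

In the free theory, every trail is satisfiable and \T-Conflict never applies, so Theorem~\ref{thm:nonred} specializes to the theorem of~\cite{BW26}. In other theories, first-order awareness does not give its conclusion.

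\begin{example}
Let $N'=\{a=b,\ P(a)\}$ modulo equality. A first-order aware run may propagate both literals, add the atom $P(b)$, and decide $\neg P(b)$. It may then apply \T-Conflict with $a\neq b\lor\neg P(a)\lor P(b)$, resolve twice, and learn $P(b)$. This clause is \T-redundant, because both input clauses are smaller.
\end{example}

We now construct a theory aware strategy. Its basic step is exhaustive propagation over the current atoms. A ground clause is \emph{available} if it lies in
\[
\av(N,\Theta)=\{E\text{ ground and over }\Theta\mid E\in\gnd(N)\text{ or }\models_\T E\}.
\]
All clauses in $\clauses(G)$ are available, and $\bot$ never is. The trail is \emph{saturated} if no available clause is false or unit in it. To \emph{saturate} means to repeat the first applicable case below until the trail is saturated or a conflict is raised.
\begin{enumerate}[itemsep=1pt]
\item If a clause of $\gnd(N)$ is false, instantiate it if necessary and apply Conflict.
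\item If a ground theory lemma is false, apply \T-Conflict with some closure $D\cdot\tau$ in which $D$ is parameter-free.
\item If an available clause is unit, append its undefined literal. For a clause of $\gnd(N)$, use Propagate, after Instantiate if necessary. For a theory lemma, use \T-Propagate.
\end{enumerate}
Saturation adds no atoms, so it terminates. It is effective: there are finitely many instances over $\Theta$, and theory lemmas are found by testing $\Gamma$ and its extensions by one literal for \T-satisfiability.

\begin{definition}[Asserting Analysis]\label{def:analysis}
An \emph{asserting analysis} of a conflict is a finite sequence of applications of Explain, Resolve and Factorize in which Explain uses only parameter-free clauses. It must end with $\bot$, or with a closure $D\cdot\tau$ such that the trail contains a decision and
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,itemsep=1pt]
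\item $D\tau$ does not contain the complement of the rightmost trail literal, and
\item all literals of $D\tau$, with at most one exception, are false in the prefix before the last decision.
\end{enumerate}
\end{definition}

Condition (A1) is what (F2) and (T2) demand. Condition (A2) holds for every asserting clause in the usual sense.

It remains to say how atoms and decisions are chosen. Fix a non-empty finite set $\Phi$ of parameter-free atoms, called \emph{templates}, and let $n=|\Phi|$. Let $\gamma_0,\gamma_1,\dots$ be substitutions that map the variables of $\Phi$ injectively to parameters, with pairwise disjoint images. A \emph{script} is a finite sequence of literals over $\Phi$.

\begin{definition}[Scripted Run]\label{def:run}
Given a sequence of scripts, a \emph{scripted run} first adds the atoms $\Phi\gamma_0$ to $\Theta$. It then executes one \emph{round} per script, and stops as soon as it derives $\bot$. Round $r\geq1$ with script $M_1\dots M_j$ proceeds as follows.
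\begin{enumerate}[itemsep=1pt]
\item Saturate.
\item For $i=1,\dots,j$:
\begin{enumerate}
\item add the atom of $M_i\gamma_r$ to $\Theta$ unless it is present, and saturate;
\item if $M_i\gamma_r$ is undefined, decide it and saturate.
\end{enumerate}
\item As soon as a conflict is raised, abandon the script and perform an asserting analysis. Unless it yields $\bot$, apply BacktrackFOL with the empty trail as result. If the script ends without a conflict, empty the trail by Restart.
\item Add the missing atoms of $\Phi\gamma_r$ to $\Theta$.
\end{enumerate}
\end{definition}

All other choices are left to the solver: the order of propagations, the reasons, the conflict clause, the parameter-free explanations, and the analysis. Statements about scripted runs hold for all these choices.

\begin{example}\label{ex:run}
Let \T{} be linear rational arithmetic with free predicates $P$ and $Q$, and let
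\[
N'=\{(N1)~\neg P(x)\lor x>1,\quad(N2)~\neg(x>0)\lor Q(x)\}.
\]
Let $\Phi$ consist of the four atoms of $N'$, and let $x\gamma_r=c_r$. With the script $P(x)$, $\neg(x>0)$, $x>1$, round~1 can run as follows. We show only the trail and the conflict closure.
\begin{align*}
&&&(\eps;\top)\\
&\step{\T-Atom, Decide}&&(P(c_1)^1;\top)\\
&\step{\T-Atom, Decide}&&(\Gamma_1:=P(c_1)^1\,\neg(c_1>0)^2;\top)\\
&\step{\T-Atom, Instantiate, Propagate}&&(\Gamma_2:=\Gamma_1\,(c_1>1)^{(N1)\cdot\{x\mapsto c_1\}};\top)\\
&\step{\T-Conflict}&&(\Gamma_2;\neg(y>1)\lor y>0\cdot\{y\mapsto c_1\})\\
&\step{Resolve}&&(\Gamma_2;\neg P(x)\lor x>0\cdot\{x\mapsto c_1\})\\
&\step{BacktrackFOL}&&(\eps;\top)
\end{align*}
The theory lemma is the abstraction of a ground explanation. Round~2 with the script $P(x)$, $\neg Q(x)$, $x>0$ then learns $\neg P(x)\lor Q(x)$. If it reused $c_1$, the decision $P(c_1)$ would propagate $c_1>0$ and $Q(c_1)$, and nothing would be learned.
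\end{example}

\begin{lemma}[Scripted Runs Are Theory Aware]\label{lem:legal}
Every step prescribed by Definition~\ref{def:run} can be carried out in ICLF, and every conflict has an asserting analysis. Scripted runs are theory aware, and their clause sets are parameter-free.
\end{lemma}
\begin{proof}
Learned clauses arise from parameter-free clauses by resolution and factoring with most general unifiers, so they are parameter-free.

We claim that no available clause is false in a proper prefix of the trail, or in a trail that ends with a decision. A literal is appended only when no available clause is false. A decision is made only on a saturated trail, so it cannot falsify an available clause, which would have been unit before. A clause that becomes available through a new atom has an undefined literal. Finally, $N$ changes only when the trail is emptied. This proves the claim.

The claim gives (F4). It also gives (T1), because for a \T-unsatisfiable prefix $\Delta$, the clause $\comp(\Delta)$ is available and false in $\Delta$. Conditions (F1) and (F3) follow from the claim and the order of the cases in saturation. Conditions (F2) and (T2) are (A1).

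By the claim, the side condition of Instantiate holds for every false instance. By Lemma~\ref{lem:param}, abstractions provide parameter-free clauses for \T-Conflict and Explain. After an asserting analysis that does not yield $\bot$, BacktrackFOL can empty the trail, since the trail contains a decision and the conflict clause is non-empty.

The 1UIP procedure gives an asserting analysis. Factorize exhaustively, and stop if Definition~\ref{def:analysis} is met. Otherwise, let $L$ be the rightmost trail literal whose complement is in the ground conflict clause. There are three cases: the trail has no decision; (A1) fails, so $L$ ends a trail with a conflict; or (A2) fails, so $L$ lies strictly after the last decision. In none of them is $L$ a decision. Explain $L$ if necessary, resolve on it, and repeat. The position of $L$ strictly decreases, so this terminates.
\end{proof}

An asserting analysis may be wasteful, for instance by resolving many copies of a literal separately. We call a scripted run \emph{standard} if its theory lemmas are abstractions, and each analysis resolves on every trail literal at most once and factorizes exhaustively before each Resolve and before learning. The 1UIP procedure above is of this kind.

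\begin{lemma}[Length of Runs]\label{lem:length}
Consider a scripted run with $R\geq1$ rounds. Let $h=n(R+1)$, and let $\ell$ bound the number of literals of the input clauses. The run has $O(Rh)$ rule applications outside its analyses. If it is standard, then it has $O(Rh(h+\ell))$ rule applications in total, and every learned clause has at most $h$ literals, whose atoms are no larger than the largest template.
\end{lemma}
\begin{proof}
We always have $|\Theta|\leq h$. Outside the analysis, a round uses \T-Atom at most $n$ times, at most two rules per trail literal, and at most three further rules. In a standard run, exhaustively factorized conflict clauses have at most $h$ literals, and so do learned clauses and theory lemmas. An analysis uses Explain and Resolve at most $h$ times each. Every exhaustive factorization starts with $O(h+\ell)$ literals and removes at least one per step. Every atom of a conflict clause has an instance in $\Theta$, which bounds its size.
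\end{proof}

\section{Simulation of Resolution}\label{sec:simulation}

We now prove the main theorem. Since the solver chooses what to learn, we cannot expect the clauses of a refutation to appear in $N$. Following~\cite{PD11,AFT11}, we track instead what propagation can derive.

\begin{definition}[Unit Consequences]\label{def:up}
For a set $\beta$ of literals over $\Theta$, let $\up(N,\Theta,\beta)$ be the least set $U\supseteq\beta$ such that $L\in U$ whenever $L\in E\in\av(N,\Theta)$ and $\comp(E\setminus\{L\})\subseteq U$. A set of literals is \emph{inconsistent} if it contains a complementary pair.
\end{definition}

If $U=\up(N,\Theta,\beta)$ contains $\comp(E)$ for an available clause $E$, then $U$ is inconsistent. If $U$ is inconsistent, then it contains every literal $L$ over $\Theta$, because the tautologies $A\lor\neg A\lor L$ are available.

\begin{lemma}[Transfer]\label{lem:transfer}
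Let $N\subseteq\hat N$ be parameter-free, and let $\rho$ be a replacement with $\Theta\rho\subseteq\hat\Theta$ and $\beta\rho\subseteq\hat U:=\up(\hat N,\hat\Theta,\hat\beta)$. Then $\up(N,\Theta,\beta)\rho\subseteq\hat U$.
\end{lemma}
\begin{proof}
We use induction on Definition~\ref{def:up}. Let $L\in E\in\av(N,\Theta)$ with $\comp(E\setminus\{L\})\rho\subseteq\hat U$. By Lemma~\ref{lem:param}, $E\rho\in\av(\hat N,\hat\Theta)$. Since $E\rho\setminus\{L\rho\}\subseteq(E\setminus\{L\})\rho$, we obtain $L\rho\in\hat U$.
\end{proof}

With the identity as $\rho$, the lemma shows that $\up$ is monotone in all arguments.

Fix a scripted run, and let $N_r$ and $\Theta_r$ be its clauses and atoms at the start of round $r$. By step~4 of Definition~\ref{def:run},
\[
\Theta_r=\Phi\gamma_0\cup\dots\cup\Phi\gamma_{r-1}.
\]
For a clause $C$ over $\Phi$ and a set $\alpha\subseteq\comp(C)$, we put
\[
\Theta_r^C=\Theta_r\cup\atom(C\gamma_r),\qquad U_r(C,\alpha)=\up(N_r,\Theta_r^C,\alpha\gamma_r).
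\]

\begin{definition}\label{def:verified}
A clause $C$ over $\Phi$ is \emph{verified} in round $r$ if $U_r(C,\comp(C))$ is inconsistent. It is \emph{absorbed at} $L\in C$ in round $r$ if $L\gamma_r\in U_r(C,\comp(C\setminus\{L\}))$.
\end{definition}

The difference from propositional absorption lies in the set $\Theta_r^C$. It contains all old atoms, but the parameters of round $r$ occur only in the atoms of $C\gamma_r$. Hence no auxiliary atoms have to be copied when $C$ is instantiated.

\begin{lemma}[Axioms and Instances]\label{lem:instance}
Every axiom over $\Phi$ is verified in every round. If $C_1$ and $C$ are over $\Phi$, $C_1\theta\subseteq C$, and $C_1$ is verified in round $r$, then so is $C$.
\end{lemma}
\begin{proof}
For an axiom $C$, we have $C\gamma_r\in\av(N_r,\Theta_r^C)$, which gives the first claim. For the second, let $\rho$ map $x\gamma_r$ to $x\theta\gamma_r$ for each variable $x$ of $C_1$, and fix all other parameters. Then $\rho$ fixes $\Theta_r$, and $C_1\gamma_r\rho=C_1\theta\gamma_r\subseteq C\gamma_r$. By Lemma~\ref{lem:transfer}, $U_r(C_1,\comp(C_1))\rho\subseteq U_r(C,\comp(C))$. Replacements preserve complementary pairs.
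\end{proof}

The sets $U_r(C,\alpha)$ may grow with $r$ merely because there are more atoms. To measure actual progress, we look only at the first and the current copy of $\Phi$. With $M$ ranging over the literals over $\Phi$, define the \emph{potential}
\[
p_r(C,\alpha)=|\{M\mid M\gamma_0\in U_r(C,\alpha)\}|+|\{M\mid M\gamma_r\in U_r(C,\alpha)\}|.
\]
If $U_r(C,\alpha)$ is consistent, then $p_r(C,\alpha)\leq2n$. Let $\rho_r$ be the replacement that maps each $x\gamma_r$ to $x\gamma_{r+1}$ and fixes all other parameters.

\begin{lemma}[Persistence and Progress]\label{lem:progress}
Suppose that the run reaches round $r+1$. Write $U_s=U_s(C,\alpha)$ and $p_s=p_s(C,\alpha)$.
\begin{enumerate}[itemsep=1pt]
\item We have $U_r\rho_r\subseteq U_{r+1}$ and $p_r\leq p_{r+1}$. In particular, a clause that is verified, or absorbed at a literal, stays so in later rounds.
\item Suppose that round $r$ learns $D\cdot\tau$ with $D\tau=F\lor K$, where $\comp(F)\subseteq U_r$, $K$ is over $\Theta_r^C$, and $K\notin U_r$. Then $p_r<p_{r+1}$.
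\end{enumerate}
\end{lemma}
\begin{proof}
(1) The replacement $\rho_r$ fixes $\Theta_r$ and maps $M\gamma_r$ to $M\gamma_{r+1}$. Thus $\Theta_r^C\rho_r\subseteq\Theta_{r+1}^C$ and $\alpha\gamma_r\rho_r=\alpha\gamma_{r+1}$. As $N_r\subseteq N_{r+1}$, Lemma~\ref{lem:transfer} gives $U_r\rho_r\subseteq U_{r+1}$. So each of the two sets counted by $p_r$ is contained in its counterpart for $p_{r+1}$.

(2) Since $D\in N_{r+1}$, Lemma~\ref{lem:param} gives $D\tau\rho_r\in\av(N_{r+1},\Theta_{r+1}^C)$. By (1), $\comp(F\rho_r)\subseteq U_{r+1}$, and hence $K\rho_r\in U_{r+1}$. Write $K=M\gamma_q$ with $M$ over $\Phi$ and $0\leq q\leq r$.

If $q=r$, then $M\gamma_r\notin U_r$ and $M\gamma_{r+1}\in U_{r+1}$, so the second summand increases.

If $q<r$, then $K\rho_r=K$, so $M\gamma_q\in U_{r+1}\setminus U_r$. Let $\chi$ be the replacement that exchanges $x\gamma_0$ and $x\gamma_q$ for all variables $x$ of $\Phi$. For $s\in\{r,r+1\}$, it maps $\Theta_s^C$ onto itself and fixes $\alpha\gamma_s$. By Lemma~\ref{lem:transfer}, $U_s\chi\subseteq U_s$. Therefore $M\gamma_q\in U_s$ if and only if $M\gamma_0\in U_s$. It follows that $M\gamma_0\in U_{r+1}\setminus U_r$, so the first summand increases.
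\end{proof}

The next lemma connects unit consequences with the trails that actually occur.

\begin{lemma}[Trails]\label{lem:trail}
\leavevmode
\begin{enumerate}[itemsep=1pt]
\item If $\Gamma$ is saturated for $N$ and $\Theta$, and $\beta\subseteq\Gamma$, then $\up(N,\Theta,\beta)\subseteq\Gamma$. In particular, $\up(N,\Theta,\beta)$ is consistent.
\item Let the script of round $r$ begin with an enumeration of $\comp(C)$. Let $\alpha$ consist of all these entries, or of all but the last, and let $U=U_r(C,\alpha)$ be consistent. Then the round reaches, without a conflict, a state with atoms $\Theta_r^C$ and a saturated trail equal to $U$. In the first case, this happens when the entries have been processed. In the second, it happens just before step~2(b) for the last of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $L\in E\in\av(N,\Theta)$ with $\comp(E\setminus\{L\})\subseteq\Gamma$. As $E$ is neither false nor unit, $L\in\Gamma$.

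(2) Up to the stated moment, all atoms lie in $\Theta_r^C$ and all decisions lie in $\alpha\gamma_r$. Every other trail literal comes from a unit clause in $\av(N_r,\Theta_r^C)$. Hence the trail stays within $U$. Since $U$ is consistent, no available clause becomes false, and neither does any literal of $\alpha\gamma_r$. So each literal of $\alpha\gamma_r$ is on the trail once its entry has been processed. At the stated moment, the atoms are exactly $\Theta_r^C$ and the trail is saturated. By (1), it contains $U$.
\end{proof}

We need two kinds of scripts. For $L\in C$, the script $\mathrm{abs}(C,L)$ enumerates $\comp(C)$ with $\comp(L)$ last. For an atom $A$, the script $\mathrm{cut}(C,A)$ enumerates $\comp(C)$ and then has the entry $A$. The first kind turns verification into absorption. Given Lemma~\ref{lem:progress}, its analysis follows the propositional one.

\begin{lemma}[Absorption]\label{lem:absorb}
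Let $C$ be verified in round $r$, and let $L\in C$. Suppose that the run reaches round $s$ and that at least $2n+1$ of the rounds $r,\dots,s-1$ use $\mathrm{abs}(C,L)$. Then $C$ is absorbed at $L$ in round $s$.
\end{lemma}
\begin{proof}
Assume otherwise. Let $\alpha=\comp(C\setminus\{L\})$ and $U_q=U_q(C,\alpha)$. By persistence, $L\gamma_q\notin U_q$ for all $q\leq s$. In particular, these sets $U_q$ are consistent.

Consider one of the given rounds $q$. By Lemma~\ref{lem:trail}(2), its trail equals $U_q$ just before step~2(b) for the last entry. We have $\comp(L)\gamma_q\notin U_q$, since otherwise $U_q$ would contain the inconsistent set $U_q(C,\comp(C))$. Thus $\comp(L)\gamma_q$ is undefined and gets decided. The trail now contains $\comp(C)\gamma_q$. As $C$ is verified, Lemma~\ref{lem:trail}(1) shows that the following saturation ends in a conflict.

The run continues, so a closure $D\cdot\tau$ is learned. By (A2), $D\tau=F\lor K$ with $\comp(F)\subseteq U_q$. The literal $K$ is over $\Theta_q^C$ and is false in a trail that contains $U_q$, so $K\notin U_q$. By Lemma~\ref{lem:progress}, the potential increases in this round, and it decreases in no round. Hence $p_s(C,\alpha)\geq2n+1$, which contradicts the consistency of $U_s$.
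\end{proof}

The second kind of script eliminates the atom of a cut. This step has no propositional counterpart: if the atom is ground, it already lies in $\Theta_r$, and the conclusion is verified at once.

\begin{lemma}[Cuts]\label{lem:cut}
Let $C$ be a cut of $C_1$ and $C_2$ on $A$, all over $\Phi$. Let $C_1$ be absorbed at $A$ and $C_2$ at $\neg A$ in round $r$. Suppose that the run reaches round $s$ and that at least $2n+2$ of the rounds $r,\dots,s-1$ use $\mathrm{cut}(C,A)$. Then $C$ is verified in round $s$.
\end{lemma}
\begin{proof}
Assume otherwise. Let $\alpha=\comp(C)$ and $U_q=U_q(C,\alpha)$. By persistence, $U_q$ is consistent for all $q\leq s$. Consider one of the given rounds $q$.

\emph{The round ends in a conflict.} By persistence, both premises are absorbed in round $q$. By monotonicity,
\[
\up(N_q,\ \Theta_q^C\cup\{A\gamma_q\},\ \alpha\gamma_q)
\]
contains $A\gamma_q$ and $\neg A\gamma_q$. As $U_q$ is consistent, $A\gamma_q\notin\Theta_q^C$. By Lemma~\ref{lem:trail}(2), the round reaches a saturated trail $\Delta$ equal to $U_q$, with atoms $\Theta_q^C$. It then adds $A\gamma_q$. By Lemma~\ref{lem:trail}(1), the following saturation ends in a conflict.

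The run continues, so a closure $D\cdot\tau$ is learned. All decisions lie in $\Delta$. By (A2), $D\tau=F\lor K$ with $\comp(F)\subseteq U_q$, and $K\notin U_q$ because $K$ is false in an extension of $\Delta$. Call the round \emph{exceptional} if the atom of $K$ is $A\gamma_q$. If it is not exceptional, then $K$ is over $\Theta_q^C$, and the potential increases by Lemma~\ref{lem:progress}(2).

\emph{At most one of the given rounds is exceptional.} Call $M\in\{A,\neg A\}$ \emph{forced} in round $q$ if some ground clause $E\lor M\gamma_q$ with $\comp(E)\subseteq U_q$ is a theory lemma or lies in $\gnd(N_q)$. Applying $\rho_q$ and using Lemmas~\ref{lem:param} and~\ref{lem:progress}(1), we see that a forced literal stays forced in later rounds.

When $A\gamma_q$ is added, every newly available clause contains this undefined atom. The other available clauses are neither false nor unit in $\Delta$. So the saturation begins by appending a literal $M\gamma_q$ with $M\in\{A,\neg A\}$, and the unit clause used shows that $M$ is forced. If the round is exceptional, then $K=\comp(M)\gamma_q$, and $D\tau\rho_q$ shows that $\comp(M)$ is forced in round $q+1$. Thus both $A$ and $\neg A$ are forced after an exceptional round.

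Now let $q'$ be a later one of the given rounds, and let $M'\gamma_{q'}$ be the first literal appended after $A\gamma_{q'}$ is added. The clause that forces $\comp(M')$ is then available and false. So the conflict is raised immediately, with $M'\gamma_{q'}$ as the rightmost trail literal. The learned ground clause does not contain $M'\gamma_{q'}$, which is true, and by (A1) it does not contain its complement. Hence round $q'$ is not exceptional.

The potential therefore increases in at least $2n+1$ rounds. So $p_s(C,\alpha)\geq2n+1$, which contradicts the consistency of $U_s$.
\end{proof}

\begin{theorem}[Non-Redundant Simulation of Resolution Modulo \T]\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, let $N'$ have a \ResT{} refutation with $t$ cuts and width $w$ over a set $\Phi$ of $n$ templates. Then there is a sequence $S$ of $6t(n+1)+1$ scripts, each of length at most $w+1$, with the following property. For every sequence of scripts that contains $S$ as a subsequence, every scripted run
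\begin{enumerate}[itemsep=1pt]
\item derives $\bot$, at the latest in the round of the last script of $S$, and
\item learns only clauses that are not \T-redundant for the current clause set and the trail induced ordering.
\end{enumerate}
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:legal} and Theorem~\ref{thm:nonred}.

To build $S$, go through the refutation in order. Axioms and instances contribute nothing. A cut $C$ of $C_1$ and $C_2$ on $A$ contributes $2n+2$ copies of $\mathrm{abs}(C_1,A)$, then $2n+2$ copies of $\mathrm{abs}(C_2,\neg A)$, and then $2n+2$ copies of $\mathrm{cut}(C,A)$. Finally, append the empty script.

Fix an occurrence of $S$ as a subsequence, and suppose that the run reaches the round $r$ of its last script. We show by induction along the refutation that each clause is verified in every round that follows the scripts contributed by it and by all earlier clauses. For axioms and instances, this is Lemma~\ref{lem:instance}. For a cut, both premises are verified before its scripts begin. By Lemma~\ref{lem:absorb} and persistence, they are absorbed at $A$ and $\neg A$ after the first two groups of scripts. By Lemma~\ref{lem:cut}, the conclusion is verified after the third group.

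In particular, $\bot$ is verified in round $r$, that is, $\up(N_r,\Theta_r,\emptyset)$ is inconsistent. By Lemma~\ref{lem:trail}(1), the first saturation of round $r$ ends in a conflict. The trail contains no decision, so the analysis yields $\bot$.
\end{proof}

The simulation also holds in the other direction, so it determines the strength of the strategy up to a polynomial. In the next statement, the size of a run or a refutation is the number of symbols needed to write it down.

\begin{corollary}[Polynomial Equivalence]\label{cor:equiv}
Every standard run on the sequence $S$ of Theorem~\ref{thm:main}, with $\Phi$ the set of atoms of the refutation, has size polynomial in the sizes of $N'$ and the refutation. Conversely, every scripted run that derives $\bot$ yields a \ResT{} refutation of size polynomial in the size of the run.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:length} with $R\leq6t(n+1)+1$. For the second, take the input clauses and the theory lemmas of the run as axioms. Renaming and Factorize are instance steps. Resolve with unifier $\mu$ becomes two instance steps with $\mu$ and one cut. Every atom produced in this way has an instance in $\Theta$, which bounds its size.
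\end{proof}

Theorem~\ref{thm:main} tolerates arbitrary rounds between those of $S$. We can therefore replace knowledge of the refutation by enumeration. This gives a first-order analogue, modulo theories, of the bounded-width result of~\cite{AFT11}.

\begin{corollary}[Bounded Width]\label{cor:width}
Given $\Phi$ and $w$, cycle through all scripts of length at most $w+1$. If $N'$ has a \ResT{} refutation of width at most $w$ over $\Phi$, then every scripted run on this sequence derives $\bot$ within $7(2n+1)^{2w+2}$ rounds.
\end{corollary}
\begin{proof}
We may assume that no clause occurs twice in the refutation, so $t\leq(2n+1)^w$. Then $S$ has at most $7(2n+1)^{w+1}$ scripts. One cycle has at most $(2n+1)^{w+1}$ rounds and contains each script of $S$. Thus $S$ is a subsequence of the first $|S|$ cycles.
\end{proof}

In this case, matching can also be kept cheap. Let the run be standard, and let each analysis resolve until only complements of decisions remain. Learned clauses then have at most $w+1$ literals. An instance over $\Theta$ is determined by choosing an atom of $\Theta$ for each literal. For fixed $w$ and input clauses with a bounded number of literals, the whole procedure therefore runs in time polynomial in the sizes of $N'$ and $\Phi$, given an oracle for ground \T-satisfiability.

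We close the section with the work nearest to ours. Absorption and the repetition of a decision sequence are due to~\cite{PD11,AFT11}. The propositional bounds were sharpened in~\cite{BB21,BS26}, and the method was carried over to ground theories in~\cite{RKG18} and to disjunctions of parity equations in~\cite{BS26}. These results do not involve instantiating learned first-order clauses. Simulations of individual non-redundant inferences are known for SCL~\cite{FW19,BJW23}, and grounding an inference with fresh constants appears in the simulation of~\cite{BW26}. Non-redundancy modulo a theory was obtained for pure clause sets by SCL(T)~\cite{BFW20}, which also grounds with fresh constants, and for equality by SCL(EQ)~\cite{LW23}. Exhaustive propagation over all instances can produce exponentially long trails, which is why later versions of SCL drop it~\cite{BSW23}. We keep it and restrict the atoms instead. What we add to these ideas is the restricted form of absorption in Definition~\ref{def:verified}, the symmetry argument of Lemma~\ref{lem:progress}, and the elimination of the cut atom in Lemma~\ref{lem:cut}.

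\section{Conclusion}\label{sec:conclusion}

With free constants and a restart after each conflict, ICLF can match first-order resolution with theory lemmas up to a polynomial while learning only clauses that are non-redundant modulo the theory. It suffices to control when atoms are introduced and which literals are decided. The solver may propagate exhaustively over these atoms, keep everything it has derived, and choose any asserting analysis in the sense of Definition~\ref{def:analysis}. Ground explanations are sufficient once their parameters are turned into variables.

These results concern the length of runs. They do not say how to find good templates, which is the counterpart of choosing instances in an SMT solver, and they do not remove the cost of matching long clauses. We also leave open how far the number of parameters and the frequency of restarts can be reduced for this strategy.

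\begin{thebibliography}{99}

\bibitem{AFT11}
A.~Atserias, J.~K. Fichte, and M.~Thurley.
Clause-learning algorithms with many restarts and bounded-width resolution.
\emph{J. Artif. Intell. Res.}, 40:353--373, 2011.

\bibitem{BS26}
P.~Beame and G.~Sun.
Extending CDCL to disjunctions of parity equations.
In \emph{SAT 2026}. Extended version: arXiv:2605.15002.

\bibitem{BB21}
O.~Beyersdorff and B.~B\"ohm.
Understanding the relative strength of QBF CDCL solvers and QBF resolution.
arXiv:2109.04862, 2021.

\bibitem{TWL26}
Y.~Briefs, M.~Bromberger, T.~Gehl, L.~Leutgeb, S.~Schwarz, and C.~Weidenbach.
A two-watched literal scheme for first-order logic.
arXiv:2605.21335, 2026.

\bibitem{BW26}
Y.~Briefs and C.~Weidenbach.
Extending SMT solving with non-ground clause learning.
arXiv:2609.11509, 2026.

\bibitem{BFW20}
M.~Bromberger, A.~Fiori, and C.~Weidenbach.
SCL with theory constraints.
arXiv:2003.04627, 2020.

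\bibitem{BJW23}
M.~Bromberger, C.~Jain, and C.~Weidenbach.
SCL(FOL) can simulate non-redundant superposition clause learning.
In \emph{CADE-29}, 2023.

\bibitem{BSW23}
M.~Bromberger, S.~Schwarz, and C.~Weidenbach.
SCL(FOL) revisited.
arXiv:2302.05954, 2023.

\bibitem{FW19}
A.~Fiori and C.~Weidenbach.
SCL: Clause learning from simple models.
In \emph{CADE-27}, 2019.

\bibitem{LW23}
H.~Leidinger and C.~Weidenbach.
SCL(EQ): SCL for first-order logic with equality.
\emph{J. Autom. Reason.}, 67, 2023.

\bibitem{NV08}
J.~A. Navarro P\'erez and A.~Voronkov.
Proof systems for effectively propositional logic.
In \emph{IJCAR 2008}.

\bibitem{NOT06}
R.~Nieuwenhuis, A.~Oliveras, and C.~Tinelli.
Solving SAT and SAT modulo theories: From an abstract Davis--Putnam--Logemann--Loveland procedure to DPLL(T).
\emph{J. ACM}, 53(6):937--977, 2006.

\bibitem{PD11}
K.~Pipatsrisawat and A.~Darwiche.
On the power of clause-learning SAT solvers as resolution engines.
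\emph{Artif. Intell.}, 175(2):512--525, 2011.

\bibitem{RKG18}
R.~Robere, A.~Kolokolova, and V.~Ganesh.
The proof complexity of SMT solvers.
In \emph{CAV 2018}.

\bibitem{Wei15}
C.~Weidenbach.
Automated reasoning building blocks.
In \emph{Correct System Design}, Springer, 2015.

\end{thebibliography}

\appendix

\section{Lower Bounds for Simpler Strategies}

Scripted runs introduce atoms after decisions and use non-ground theory lemmas. We show that dropping either feature can cost an exponential factor. Both examples use the standard binary counter; compare the separation of ground from first-order resolution in~\cite{NV08}.

Let $P$ be an $m$-ary predicate, and let $0$ and $1$ be constants. We write $\vec x_i$ for $x_1,\dots,x_{m-i}$, $b^i$ for $i$ copies of $b$, and $\langle j\rangle$ for the $m$-digit binary representation of $j$. The set $B_m$ consists of $P(0^m)$, $\neg P(1^m)$ and the \emph{step clauses}
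\[
\neg P(\vec x_i,0,1^{i-1})\lor P(\vec x_i,1,0^{i-1})\qquad(1\leq i\leq m).
\]
Let $J_i=\neg P(\vec x_i,0^i)\lor P(\vec x_i,1^i)$. Then $J_1$ is the first step clause. The clause $J_{i+1}$ follows by two cuts from $J_i\{x_{m-i}\mapsto0\}$, step clause $i+1$, and $J_i\{x_{m-i}\mapsto1\}$. Two more cuts lead from $J_m$ to $\bot$. This refutation has $2m$ cuts and $O(m)$ atoms, so Corollary~\ref{cor:equiv} gives scripted runs of polynomial size.

\begin{proposition}[Early Instantiation]\label{prop:early}
Consider any ICLF run on $B_m$ in the free theory. Suppose that at its first conflict, no clause of $\clauses(G)$ is false or unit in a trail prefix that is directly followed by a decision. Then $G$ contains at least $2^m-1$ instances at this point.
\end{proposition}
\begin{proof}
In the free theory, \T-Propagate and \T-Conflict never apply. Theory lemmas are tautologies, whose instances are never false or unit. So at the first conflict, the conflict clause and all reasons are instances of $B_m$ in $G$.

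Assume that $\Gamma=\Delta K\Gamma_2$, where $K$ is the last decision. Let $E$ be the ground conflict clause or the ground reason of a literal in $\Gamma_2$. No literal of $E$ is true in $\Delta$, and $E$ is neither false nor unit in $\Delta$. Hence $E$ is an instance of a step clause, and both its atoms are assigned in $K\Gamma_2$. A step clause has one positive and one negative literal. By induction along the trail, all literals in $K\Gamma_2$ therefore have the sign of $K$. But falsifying the conflict clause requires both signs, a contradiction.

So the trail has no decision, and $\clauses(G)$ is unsatisfiable. If the instance $\neg P\langle j\rangle\lor P\langle j+1\rangle$ were missing for some $0\leq j<2^m-1$, then making exactly $P\langle0\rangle,\dots,P\langle j\rangle$ true would satisfy $\clauses(G)$.
\end{proof}

The hypothesis holds for runs that instantiate only while there is no decision and propagate exhaustively on $G$ before deciding. It also holds for the variant of scripted runs that adds all atoms of a round before its first decision.

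For the second example, let $Q$ be another $m$-ary predicate, and let \T{} consist of all algebras in which $P$ is contained in $Q$. Obtain $B'_m$ from $B_m$ by replacing $P$ with $Q$ in the negative literal of each step clause. One cut with a theory lemma restores each step clause, so $B'_m$ again has scripted runs of polynomial size.

\begin{proposition}[Ground Explanations]\label{prop:ground}
If an ICLF run derives $\bot$ from $B'_m$ and uses only ground clauses in \T-Learn, \T-Conflict and Explain, then it uses at least $2^m-1$ such clauses.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the set of these clauses. Resolve and Factorize are sound in the free theory, so $B'_m\cup\Lambda$ is unsatisfiable in the free theory.

Every non-tautological $E\in\Lambda$ contains $\neg P(\vec u)$ and $Q(\vec u)$ for some tuple $\vec u$. Otherwise, take the Herbrand algebra in which $P$ holds exactly on the tuples $\vec v$ with $\neg P(\vec v)\in E$, and $Q$ holds exactly on these tuples and on those with $\neg Q(\vec v)\in E$. This algebra would lie in \T{} and falsify $E$. Choose one such tuple for each non-tautological $E$.

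If $|\Lambda|<2^m-1$, then some $\langle j\rangle$ with $0\leq j<2^m-1$ is not chosen. Consider the Herbrand algebra in which $P$ holds exactly on $\langle0\rangle,\dots,\langle j\rangle$ and $Q$ exactly on $\langle0\rangle,\dots,\langle j-1\rangle$. It satisfies $B'_m$, and it satisfies $\neg P(\vec u)\lor Q(\vec u)$ for every $\vec u\neq\langle j\rangle$. Hence it satisfies $B'_m\cup\Lambda$, a contradiction.
\end{proof}

\end{document}
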